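# Optimal Time for Counting a Robot Chain based on Noisy Measurements at One End

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how long the end robot of a chain needs to find the exact length $n$ of the chain, by moving within a bounded distance of its post and watching its neighbor. The chain starts at rest, the inner robots exactly execute a known, symmetric, finite-order linear rule, and only the end robot's measurement carries Gaussian noise. For every such rule satisfying a length-independent stability condition, the optimal counting time is determined up to a constant factor, at fixed noise level and error probability. It is always one of
$$n^4,\qquad n^{4/3},\qquad (n^d/\log n)^{1/(d-1)}\quad(d=6,8,\dots),\qquad n,$$
and all of these occur. No prior bound on $n$ is needed. For the first polygon formation controller of Yang et al. with a fixed stabilizing gain, the optimum is $n^{4/3}$, the best worst-case order without feedback is $n^{3/2}$, and the original alternating excitation needs exponential time. An explicit rule using the last two time instants achieves linear time.

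## I. INTRODUCTION

Multi-robot systems often need global quantities that no member can sense. In the polygon formation scheme of Yang, Xiao, Lyu, Zhou and Fang [1], each vertex robot must know how many robots lie on its side of the polygon. These robots only move toward the midpoint of their neighbors, so they cannot be asked to count. Instead, the chain is excited by an alternating signal, and its length is recovered from the limiting amplitude of the response. The analysis assumes exact measurements and certifies only gains of order $n^{-2}$, where $n$ is the number being estimated.

The size of a network has been inferred from its dynamics in several other ways. In [2]–[4], it is read from the rank of a matrix of observations. In [5], a slow sinusoid is injected at one node. Noise is tested there by simulation, and the long observation time is identified as a point for improvement. Agents that exchange exact messages can count in linear time [6]. However, these results do not say how much time noise makes necessary.

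Input design addresses that question for general linear systems. Periodic inputs are tuned to a running estimate in [7]. For a finite set of fully observed systems, [8] bounds the benefit of input design in terms of matrices built from the candidates. However, a robot chain has unknown and unbounded dimension, only its end is observed, and its stability margin vanishes as it grows.

This paper asks how fast a chain can be counted by shaking it, and which feature of the local rule decides the answer. We show that two integers, attached to each frequency at which an infinite chain is undamped, decide it completely. For the first controller of [1], the optimal strategy estimates $n$ roughly and then excites one high resonance. To our knowledge, these are the first matching upper and lower bounds for this problem.

Section II introduces the model. Section III classifies the rules and proves the lower bounds, and Section IV constructs strategies that attain them. Section V treats the controllers of [1] and realizes every order in the list. Section VI concludes.

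## II. PRELIMINARIES

### A. Notations

The plane is identified with $\mathbb C$, and $\iota$ is the imaginary unit. Signals vanish for $k<0$, and $U(z)=\sum_k u(k)z^{-k}$. A polynomial is *Schur* if all its roots lie in $|z|<1$. The mean of $f$ over an arc $I$ is $\langle f\rangle_I$.

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. The positive constants $c,C$ may change from line to line. They depend only on the rule and on the parameters $\sigma,\varepsilon$ below.

### B. Chain dynamics

Let $q_i(k)$ be the displacement of robot $i\in\{0,\dots,n\}$ from its rest position, where $n\ge2$. Robot $0$ stays still, and the vertex robot imposes $q_n(k)=u(k)$. The others obey
$$a(z)q_i=b(z)\frac{q_{i-1}+q_{i+1}}2, \tag{1}$$
where $z$ is the forward shift. Here $a,b$ are nonzero real polynomials with $\deg a>\deg b$ and $a(1)=b(1)$. Put $\phi=a/b$.

The rule is called *scalable* if $a-\lambda b$ is Schur for every $\lambda\in(-1,1)$. The modes of the chain correspond to $\lambda=\cos(\pi j/n)$, $0<j<n$, so a scalable rule is stable at every length.

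### C. Problem formulation

The vertex robot knows the rule, chooses inputs with $|u(k)|\le1$, and measures
$$y(k)=q_{n-1}(k)-u(k)+\xi(k).$$
The $\xi(k)$ are independent centered circular Gaussian variables with $\mathbb E|\xi(k)|^2=\sigma^2>0$. It has no other information about $n$.

A *strategy* chooses each input, and decides when to stop and what to output, using past measurements and private randomness. It is *open-loop* if the inputs do not depend on the measurements.

Fix $\varepsilon\in(0,1/2)$. A strategy has *deadline* $T(\cdot)$ if, for every length $n\ge2$, it outputs $n$ after at most $T(n)$ measurements with probability at least $1-\varepsilon$. The problem is to find the smallest possible order of $T(n)$.

## III. LIMITS OF DISTRIBUTED ESTIMATION

Throughout Sections III and IV the rule is scalable.

### A. Marginal points and their types

By scalability and the open mapping theorem, $\phi(z)\notin[-1,1]$ for $|z|>1$. Hence $w+w^{-1}=2\phi(z)$ has a unique solution $w(z)$ with $|w|<1$, where $w=0$ at poles of $\phi$. It is holomorphic and vanishes at infinity. This is the wave transfer function of [9].

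Solving (1), the transfer function from $u$ to $q_{n-1}$ is $G_n=(w-w^{2n-1})/(1-w^{2n})$. For $m=n+\ell>n$, it follows that
$$G_m-G_n=w^{2n-1}(1-w^2)\Lambda,\qquad \Lambda=\frac{1-w^{2\ell}}{(1-w^{2n})(1-w^{2m})}. \tag{2}$$
In particular, all chains of length at least $n$ have the same first $2n-1$ outputs.

The modulus $|w|$ extends continuously to the unit circle. It equals $1$ exactly at the points $z_0$ of the circle with $\phi(z_0)=\pm1$, which we call *marginal*. They form a finite set that contains $1$ and is closed under conjugation. For $|z|>1$ near such a point, write
$$z=z_0e^s,\qquad w=\phi(z_0)e^{-\kappa},\qquad \kappa=x+\iota\nu,$$
with $s,\kappa$ small and $x>0$. We also write $z=e^{\eta+\iota\omega}$.

**Lemma 1.** Let $z_0$ be marginal.

1. There is a holomorphic function $\Omega$ with a zero of order $p\in\{1,2\}$ at $0$ such that $s=\Omega(\kappa)$. For an even $d\ge2$, one has $-\operatorname{Re}\Omega(\iota\nu)\asymp\nu^d$ for small real $\nu$.
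2. The root $z_0$ of $\phi-\phi(z_0)$ has multiplicity $2/p$. Along the unit circle, $\operatorname{Im}\phi$ vanishes at $z_0$ to order $d+1$ if $p=1$, and to order $d/2$ if $p=2$.
3. For $|z|>1$ near $z_0$,
$$x|\kappa|^{p-1}\gtrsim\eta+|\kappa|^d. \tag{3}$$
4. Suppose $(p,d)\ne(2,2)$. After replacing $z_0$ by $\bar z_0$ if necessary, for every small $\theta>0$ there is an arc $I_\theta$ of the circle $\eta=\theta^d$ on which $\nu$ runs through $[\theta,2\theta]$, with $\mathrm d\nu/\mathrm d\omega\asymp\theta^{1-p}$ and $x\asymp\theta^{d-p+1}$.

The proof is given in Appendix A. We call $(p,d)$ the *type* of $z_0$. Sorting undamped frequencies by orders of dispersion and dissipation is an idea from the theory of difference schemes [10]. The bound of two on the multiplicity is the counterpart of the instability of long vehicle strings with three integrators [11].

Two times are assigned to each type.

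| Type | With feedback | Open-loop |
|---|---|---|
| $(2,2)$ | $n^4$ | $n^4$ |
| $(1,2)$ | $n^{4/3}$ | $n^{3/2}$ |
| $(2,4)$ | $n^{4/3}$ | $n^{4/3}$ |
| $(2,d)$, $d\ge6$ | $(n^d/\log n)^{1/(d-1)}$ | $(n^d/\log n)^{1/(d-1)}$ |
| $(1,d)$, $d\ge4$ | $n$ | $n$ |

Let $T_{\rm fb}(n)$ and $T_{\rm ol}(n)$ be the minima of these two columns over the marginal points of the rule.

### B. Lower bounds

For an input $u$, define the *separation*
$$S_T(n,m)=\sum_{k<T}\big|((G_m-G_n)u)(k)\big|^2 .$$
Consider the event that a strategy outputs $n$ by time $T(n)$. Its probabilities under the lengths $n$ and $n+1$ differ by at least $1-2\varepsilon$. By the chain rule, the relative entropy between the two laws up to time $T$ is $\sigma^{-2}\mathbb E_nS_T(n,n+1)$. This change of measure is standard; compare [8]. Pinsker's inequality gives
$$\mathbb E_nS_{T(n)}(n,n+1)\ge2\sigma^2(1-2\varepsilon)^2. \tag{4}$$

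Put $D_n=G_{n+1}-G_n$. For $\eta>0$, Parseval's identity on $|z|=e^\eta$ yields
$$S_T(n,n+1)\le\frac{e^{2\eta T}}{2\pi}\int_{-\pi}^{\pi}|UD_n|^2\,\mathrm d\omega. \tag{5}$$
By causality we may truncate $u$ at time $T$, and then $\int|U|^2\mathrm d\omega\le2\pi T$.

Outside fixed neighborhoods of the marginal points, $|w|\le1-c$, so $|D_n|\lesssim e^{-cn}$. Near a point of type $(p,d)$, we use $|\sinh j\kappa|^2=\sinh^2jx+\sin^2j\nu$ and (3) to obtain
$$|D_n|=\frac{|\sinh\kappa|^2}{|\sinh n\kappa\,\sinh(n+1)\kappa|}\lesssim\frac{|\kappa|^2}{\sinh^2nx}\lesssim\frac{|\kappa|^{2p}}{n^2(\eta+|\kappa|^d)^2}\le\frac{\eta^{2p/d-2}}{n^2}. \tag{6}$$

**Theorem 1.** For a scalable rule, the deadline of every strategy satisfies $T(n)\gtrsim T_{\rm fb}(n)$ for all $n$. For an open-loop strategy, $T(n)\gtrsim T_{\rm ol}(n)$ holds for at least half of the lengths in every interval $[N,2N)$, $N\ge2$.

*Proof:* By (2) and (4), $T(n)\ge2n$. This settles small $n$, and also all rules having a point of type $(1,d)$ with $d\ge4$. Assume that there is no such point.

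If all types are $(2,2)$, then (5) and (6) with $\eta=1/T$ give $S_T\lesssim T/n^4$. If all types are among $(2,2)$, $(1,2)$ and $(2,4)$, they give $S_T\lesssim T^3/n^4$. In both cases (4) yields the first claim.

Otherwise, let $d\ge6$ be largest such that type $(2,d)$ occurs, and take $\eta=(K\log n/n)^{d/(d-1)}$. At a point of type $(2,d')$, (3) gives $x\gtrsim\eta^{1-1/d'}\ge K\log n/n$. Thus $|D_n|\lesssim n^{-2}$ there if the constant $K$ is large. At a point of type $(1,2)$, one has $|D_n|\lesssim n^{-2}/\eta\lesssim n^{-4/5}$. For $T\le(\log n)/(10\eta)\lesssim n^{6/5}$, (5) now gives
$$S_T\lesssim n^{1/5}n^{6/5}n^{-8/5}\to0 .$$
Hence $T(n)>(\log n)/(10\eta)\asymp T_{\rm fb}(n)$ for large $n$.

The orders $T_{\rm ol}$ and $T_{\rm fb}$ differ only when type $(1,2)$ occurs and all types are $(1,2)$ or $(2,2)$. In this case let $N\le T\le N^2$ and $\eta=1/T$. We claim that, everywhere on $|z|=e^\eta$,
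$$\sum_{N\le n<2N}|D_n|^2\lesssim T/N^2. \tag{7}$$
By (6), only neighborhoods of points of type $(1,2)$ need attention.

If $N|\nu|\le1/2$, then $|\sinh j\kappa|\gtrsim j|\kappa|$ for $j\le2N$, so $|D_n|\lesssim N^{-2}$. Otherwise the numbers $j\nu$, $N\le j\le2N$, meet $O(N|\nu|)$ periods of $\sin^2$. With $r=Nx$, each period contributes $O(r^{-4}+r^{-3}/|\nu|)$ to $\sum_j(r^2+\sin^2j\nu)^{-2}$. Since $x\gtrsim1/T+|\kappa|^2$,
$$\sum_n|D_n|^2\lesssim\sum_{j=N}^{2N}\frac{|\kappa|^4}{|\sinh j\kappa|^{4}}\lesssim\frac{|\kappa|^5}{N^3x^4}+\frac{|\kappa|^4}{N^2x^3}\lesssim\frac{T^{3/2}}{N^3}+\frac T{N^2}.$$
This proves (7).

The law of an open-loop input does not depend on $n$. Therefore (5) and (7) give $\sum_n\mathbb E S_T(n,n+1)\lesssim T^2/N^2$. Take $T=\lfloor\gamma N^{3/2}\rfloor$. By (4), at most $C\gamma^2N$ lengths in $[N,2N)$ have $T(n)\le T$. A small constant $\gamma$ finishes the proof. $\square$

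## IV. ESTIMATION IN OPTIMAL TIME

This section first designs bounded inputs, called *probes*, that separate different lengths. The probes are then assembled into strategies.

### A. Probing signals

The following lemma turns a gap between transfer functions on an arc into a separation in finite time.

**Lemma 2.** Let $z_0$ have type $(p,d)$, let $\theta$ be small, and put $\tau=\theta^{-d}$. Let $I$ be an arc of $|z|=e^{1/\tau}$ near $z_0$, of length $\gtrsim1/\tau$, on which $|\kappa|\asymp\theta$. There is an input with $|u|\le1$, depending only on $I$, such that for all $m=n+\ell>n$ and $T\ge C\tau$,
$$S_T(n,m)\ge\tau\theta^2\Big(c\,\big\langle|w|^{4n}|\Lambda|^2\big\rangle_I-Ce^{-T/\tau}\min(1,\ell\theta)^2\Big). \tag{8}$$

The proof is given in Appendix B.

**Lemma 3.** Let $N$ be large. The following probes exist, with bounds valid for all $n\in[N,2N)$ and $m=n+\ell>n$.

1. A probe of duration $O(T_{\rm ol}(N))$ with separation $\gtrsim\min(\ell,N)^{1/4}$.
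2. If type $(1,2)$ occurs, a *coarse* probe of duration $O(N^{13/10})$ with separation $\gtrsim N^{1/10}$ whenever $\ell\ge N^{1/4}$.
3. If type $(1,2)$ occurs, for each integer $\tilde n\in[N,2N)$, a *resonant* probe of duration $O(N^{4/3})$ with separation $\gtrsim\ell^2$ whenever $|n-\tilde n|\le N^{1/4}$ and $\ell\le N^{1/4}$.

*Proof:* We use two elementary estimates. The first is
$$|1-w^{2\ell}|\ge\max\big(|\sin\ell\nu|,\,1-e^{-2\ell x}\big). \tag{9}$$
The second follows from $|1-w^{2m}|\le|1-w^{2n}|+|1-w^{2\ell}|$:
$$|1-w^{2n}|\lesssim1/J\quad\Longrightarrow\quad|\Lambda|\gtrsim J\min(1,J|1-w^{2\ell}|). \tag{10}$$
Since $|\Lambda|\ge|\sin\ell\nu|/4$, one has
$$\langle|\Lambda|^2\rangle_{I_\theta}\gtrsim\min(1,\ell\theta)^2. \tag{11}$$
If $Nx\lesssim1$ on $I_\theta$, then $|w|^{4n}\gtrsim1$. A duration $T=O(\tau)$ then absorbs the negative term in (8), and
$$S_T\gtrsim\tau\theta^2\langle|\Lambda|^2\rangle_{I_\theta}. \tag{12}$$
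We now treat each type.

*a) Type $(2,2)$.* Take $\theta=N^{-2}$, $\tau=N^4$ and $I=\{z_0e^{(1+\iota t)/\tau}:|t|\le1\}$. By (3), $x\asymp|\kappa|\asymp\theta$ on $I$, so $|w|^{4n}\gtrsim1$. Estimates (9) and (10), with $J=N$, give $|\Lambda|\gtrsim\min(N,\ell)$. Thus (8) gives $S_T\gtrsim\min(N,\ell)^2$ for some $T=O(N^4)$.

*b) Types $(2,4)$ and $(1,d)$ with $d\ge4$.* Take $\theta^{d-p+1}=1/N$, so that $\tau$ equals $N^{4/3}$ and $N$, respectively. By (11) and (12),
$$S_T\gtrsim\min(\theta^{2-d},\ell^2\theta^{4-d})\ge\min(N^{1/2},\ell^2).$$

*c) Type $(2,d)$ with $d\ge6$.* Take $\theta^{d-1}=\gamma\log N/N$, with a constant $\gamma$ so small that $|w|^{4n}\ge N^{-1/10}$ on $I_\theta$. Let $T=\lceil\tau\log N\rceil\asymp(N^d/\log N)^{1/(d-1)}$. Then (8) and (11) give
$$S_T\gtrsim N^{-1/10}\theta^{4-d}\gtrsim N^{-1/10}(N/\log N)^{2/5}\gtrsim N^{1/4}.$$

*d) Type $(1,2)$, without tuning.* Let $N^{13/10}\le\tau\le N^{3/2}$, $\theta=\tau^{-1/2}$ and $J=\tau/N$. On $I_\theta$ we have $x\asymp1/\tau$. A *window* of $n$ is a subarc $\pi j/n\le\nu\le\pi j/n+1/\tau$ contained in $I_\theta$, with $j$ an integer. There are $\asymp N\theta\ge N^{1/4}$ windows, of comparable lengths. They fill a fraction $\asymp1/J$ of $I_\theta$, and $|1-w^{2n}|\lesssim1/J$ on each. Estimate (9) gives the following.

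- If $\ell\le1/(2\theta)$, then $|1-w^{2\ell}|\gtrsim\ell\theta$ on every window.
- If $1/(2\theta)<\ell\le n/2$, then $|\sin(\pi j\ell/n)|+|\sin(\pi(j+1)\ell/n)|\ge\sin(\pi\ell/n)\ge2\ell/n$. On at least one of any two consecutive windows, therefore, $|1-w^{2\ell}|\ge\ell/n-\ell/\tau\gtrsim1/(N\theta)$.
- If $\ell>n/2$, then $|1-w^{2\ell}|\ge1-e^{-nx}\gtrsim1/J$ on every window.

Substituting into (10) and (12) yields
$$S_T\gtrsim\min\Big(\frac\tau N,\ \frac{\tau^2\ell^2}{N^3},\ \frac{\tau^4}{N^5}\Big).$$
The choice $\tau=N^{3/2}$ completes part 1, and $\tau=N^{13/10}$ gives part 2.

*e) Type $(1,2)$, with tuning.* Take $\tau=N^{4/3}$, $\theta=N^{-2/3}$ and $J=N^{1/3}$. Let $I$ be a single window of $\tilde n$. On it,
$$|1-w^{2n}|\le|1-w^{2\tilde n}|+|n-\tilde n|\,|1-w^2|\lesssim1/J .$$
Also $|1-w^{2\ell}|\gtrsim\ell\theta$ and $J\ell\theta\le1$. By (10), $|\Lambda|\gtrsim J^2\ell\theta=\ell$. Since $\tau\theta^2=1$ and $|w|^{4n}\gtrsim1$, (8) gives part 3. $\square$

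**Remark 1.** Step e) has a physical reading. A wave of frequency $\theta=\tau^{-1/2}$ survives for time $\tau$ and makes about $J=\tau/n$ round trips. At resonance the measured signal has size $\theta J$, and one extra robot shifts its phase by about $\theta J$. The separation $\tau(\theta J)^4=\tau^3/n^4$ reaches the noise level at $\tau=n^{4/3}$.

### B. Estimation strategies

A strategy cannot afford to let the chain settle between probes. Random factors prevent leftover motion from canceling a new signal.

A *run* consists of $R$ consecutive copies of a probe, each multiplied by an independent factor $\zeta$ uniform in the unit disc. For each candidate length, the whole input history determines a predicted output. One length *beats* another if its sum of squared prediction errors over the run is strictly smaller.

**Lemma 4.** Suppose that the probe has separation $S$ between the true length and another length. Conditionally on the history before the run, the true length fails to beat the other with probability at most $(1+S/(8\sigma^2))^{-R}$.

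*Proof:* Given the factors, let $\Delta$ be the difference of the two predictions. The Gaussian tail bound gives failure probability at most $\exp(-\|\Delta\|^2/(4\sigma^2))$.

On each copy, $\Delta=f_0+\zeta f$, where $\|f\|^2=S$ and $f_0$ is determined by earlier inputs. Hence $\|f_0+\zeta f\|^2\ge S|\zeta-\zeta_0|^2$ for some $\zeta_0$ determined by those inputs. Put $t=S/(4\sigma^2)$. The mean of $e^{-t|\zeta-\zeta_0|^2}$ over the disc is largest when $\zeta_0=0$, where it equals $(1-e^{-t})/t\le(1+t/2)^{-1}$. Integrating out the factors from last to first gives the bound. $\square$

**Theorem 2.** For every scalable rule there is a strategy with deadline $O(T_{\rm fb}(n))$, and an open-loop strategy with deadline $O(T_{\rm ol}(n))$.

*Proof:* Both strategies proceed in stages $N=2,4,8,\dots$.

Firstly, consider the open-loop case. Stage $N$ performs one run of the probe in part 1 of Lemma 3. It *accepts* $n\in[N,2N)$ if $n$ beats every $m>n$. The strategy outputs the smallest accepted length, and goes on to the next stage if there is none.

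For the finitely many $N$ too small for Lemma 3, use an impulse followed by sufficiently many zeros. By (2), the first nonzero coefficient of $G_m-G_n$ and its position do not depend on $m>n$. Hence the same separation bound holds with a smaller constant.

Stage $N$ ends by time $CRN^4$, and all lengths beyond this number give identical predictions. Each candidate thus needs at most $CRN^4$ comparisons.

Let the true length be $n_*\in[N,2N)$. An error requires that some $n<n_*$ beats $n_*$ in the stage of $n$, or that $n_*$ fails to beat a larger length in stage $N$. The separations in the first case are $\gtrsim\min(n_*-n,n)^{1/10}$. By Lemma 4, the error probability is at most
$$3\sum_{j\ge1}(1+cj^{1/10})^{-R}+CRN^4(1+cN^{1/10})^{-R}. \tag{13}$$
This tends to zero as $R\to\infty$, uniformly in $N$. Fix $R$ so that it is below $\varepsilon$. The durations of the stages up to $N$ sum to $O(T_{\rm ol}(n_*))$.

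Secondly, it remains to achieve $O(n^{4/3})$ with feedback when type $(1,2)$ occurs. Replace each large stage by three steps.

1. Run the coarse probe, and let $\tilde n$ minimize the squared prediction error over $[N,2N)$.
2. Run the resonant probe for $\tilde n$.
3. Accept $n\in[N,2N)$ if $|n-\tilde n|\le N^{1/4}$ and $n$ beats every $m>n$. Use the coarse run when $m-n\ge N^{1/4}$, and the resonant run otherwise.

Every comparison in step 3 has separation $\gtrsim\min(m-n,N)^{1/10}$, so (13) still bounds the errors considered above. The only new error is $|n_*-\tilde n|>N^{1/4}$ in the stage of $n_*$. By Lemmas 3 and 4, its probability is at most $N(1+cN^{1/10})^{-R}$, which is absorbed in (13). Stage $N$ lasts $O(N^{4/3})$ steps, and the claim follows. $\square$

## V. EXAMPLES AND COMPARISONS

This section applies the theory to specific rules. All comparisons are analytical.

### A. The polygon formation controllers

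In [1], $q_i(k+1)=q_i(k)+\Delta t\,v_i(k)$ and
$$v_i(k+1)=\alpha e_i(k)+\frac{v_{i-1}(k)+v_{i+1}(k)}2,\qquad e_i=\frac{q_{i-1}+q_{i+1}}2-q_i .$$
The second controller of [1] uses the neighbors' velocities at time $k-1$ instead. With $\delta=\alpha\Delta t$, the two controllers have
$$\phi_1=\frac{z^2-z+\delta}{z-1+\delta},\qquad\phi_2=\frac{z(z^2-z+\delta)}{(1+\delta)z-1}.$$
Put $\mu_n=\sin^2(\pi/n)$. Theorems 1 and 3 of [1] certify stability at length $n$ for positive gains satisfying, respectively,
$$\delta<\frac{\mu_n}{2+\mu_n},\qquad\delta<\frac{\mu_n}{6-\mu_n}. \tag{14}$$
The excitation in [1] is an alternating velocity of a virtual end robot. For the first controller it acts as an input $U(z)$ proportional to $z/((z+1)(z-1+\delta))$.

**Theorem 3.**

1. The first controller is scalable if and only if $0<\delta<1$. For each fixed such gain, $T_{\rm fb}(n)=n^{4/3}$ and $T_{\rm ol}(n)=n^{3/2}$.
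2. For the first controller with such a gain, any fixed input with $|U(z)|\lesssim1/|z+1|$ on $1<|z|\le e$ requires $T(n)\gtrsim e^{cn}$. This includes the excitation of [1].
3. For either controller, let $\delta>0$ be at most half of its bound (14) for length $n+1$. Distinguishing $n$ from $n+1$ with error at most $\varepsilon$ then takes $\gtrsim n^4$ measurements under every strategy, uniformly in $\delta$.

The proof is given in Appendix C. Thus the time $n^{4/3}$ requires changing both the excitation and the small gains of part 3.

### B. A rule that counts in linear time

Consider the controller
$$v_i(k+1)=v_i(k)+\frac{3e_i(k+1)-2e_i(k)+e_i(k-1)}{4\Delta t}. \tag{15}$$
The value $e_i(k+1)$ is determined by the positions and velocities at time $k$, so only the last two time instants are used. Here $b=(3z^2-2z+1)/4$ and $a=z(z-1)^2+b$. On the unit circle,
$$\operatorname{Im}\phi=\frac{\sin\omega\,(1-\cos\omega)^2}{|b|^2},\qquad\phi(-1)=-\frac53 .$$
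Hence $a-\lambda b$ has no root on the circle for $-1\le\lambda<1$. The polynomial $a=z^3-\frac54z^2+\frac12z+\frac14$ is Schur by the Jury test, so the rule is scalable by continuity of the roots.

Its only marginal point is $1$, of type $(1,4)$ by Lemma 1. Its counting time is therefore of order $n$. By (2), no scalable rule has a smaller order, even with exact measurements.

### C. Realization of all orders

**Theorem 4.** Every row of the table gives the orders of $T_{\rm fb}$ and $T_{\rm ol}$ for some scalable rule.

*Proof:* The midpoint rule $\phi=z$ has only the marginal points $\pm1$, both of type $(2,2)$.

For the other rows, take a real rational function $F$ with $F(1)=0$ and $0<F(\infty)<\infty$. Rescale it so that $F(\infty)=1$, and let $\phi=(1+F)/(1-F)$ in lowest terms. This rule is scalable exactly when $F$ avoids $(-\infty,0)$ on $|z|\ge1$. Its marginal points are the zeros and poles of $F$ on the circle, and $\operatorname{Im}\phi=2\operatorname{Im}F/|1-F|^2$.

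For a nonzero cosine polynomial $f=\sum f_j\cos j\omega\ge0$, put $H_f=\sum f_jz^{-j}$. Also put $Y(z)=(z-1)/(z+1)$. Both functions have positive real part for $|z|>1$. Each $F$ below is a product of two functions with this property, so it avoids $(-\infty,0]$ there. Only the circle needs checking. Let $r\ge1$, $f=\sin^{2r}(\omega/2)$ and $g=\cos^{2r}\omega$.

*a)* Take $F=H_f^2$. On the circle $\operatorname{Re}H_f>0$ except at $z=1$, where $H_f=0$. The rule is scalable, with $1$ as its only marginal point. By Lemma 1 the zero of $H_f$ is simple, so $\operatorname{Im}F=2f\operatorname{Im}H_f$ vanishes to order $2r+1$. The type is $(1,2r)$.

*b)* Take $F=YH_g$, so that $\operatorname{Im}F=g\tan(\omega/2)$. Since $H_g$ is even, $H_g(\pm\iota)=0$. Thus $F$ is real and finite on the circle only at its zeros $1,\pm\iota$, and the rule is scalable. The points $\pm1$ have type $(2,2)$. At $\pm\iota$, the imaginary part vanishes to the even order $2r$, so the type is $(2,4r)$.

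*c)* Take $F=Y(z^4)(H_g(z)+Y(z))$, so that $\operatorname{Im}F=g\tan2\omega$. The finite real values on the circle are $F(-1)=4$ and the simple zeros at $1,\pm\iota$, so the rule is scalable. The point $1$ and the simple poles at $z^4=-1$ have type $(2,2)$. At $\pm\iota$, the imaginary part vanishes to order $2r+1$, so the type is $(2,4r+2)$. $\square$

## VI. CONCLUSION

We have determined the order of the time needed to count a robot chain from one end, for every scalable rule of the form (1). The order can be read from the zeros of $\phi^2-1$ and $\operatorname{Im}\phi$ on the unit circle. Feedback improves it in exactly one class of rules, from $n^{3/2}$ to $n^{4/3}$, and the first controller of [1] belongs to that class. The analysis assumes a chain initially at rest and noise at the vertex robot only. Unknown initial motion and noise in every robot remain to be studied.

## APPENDIX

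### A. Proof of Lemma 1

Let $\chi=\phi(z_0)$, so that $\cosh\kappa=\chi\phi(z_0e^s)$. The entire function $\cosh\sqrt t$ is invertible near $t=0$. Hence $\kappa^2=\psi(s)$, where $\psi$ is holomorphic near $0$ and vanishes to the same order as $\phi-\chi$.

For $\operatorname{Re}s>0$ we have $x>0$, so $\psi(s)\notin(-\infty,0]$. A zero of order at least three would make $\arg\psi$ vary by more than $2\pi$ on a small right semicircle. The order is therefore one or two.

If it is two, $\kappa(s)$ extends holomorphically with a simple zero. Let $\Omega$ be its inverse, so $p=1$. If it is one, put $\Omega(\kappa)=\psi^{-1}(\kappa^2)$, so $p=2$. In both cases
$$\phi(z_0e^{\Omega(\iota\nu)})=\chi\cos\nu .$$
Scalability gives $\operatorname{Re}\Omega(\iota\nu)<0$ for small real $\nu\ne0$. Since this function is real analytic, part 1 follows.

For part 2, note that $|\operatorname{Im}\phi|\asymp|\operatorname{Im}\psi|$ and that conformal maps preserve the order of contact of analytic arcs. If $p=1$, then $\Omega(\iota\mathbb R)$ and $\iota\mathbb R$ have contact of order $d$. Thus $x\asymp|s|^d$ for imaginary $s$, and $\operatorname{Im}\psi=2x\nu$ vanishes to order $d+1$. If $p=2$, then $\psi^{-1}(\mathbb R)$ and $\iota\mathbb R$ have contact of order $d/2$, and so do $\mathbb R$ and $\psi(\iota\mathbb R)$.

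For part 3, the bound $|\Omega'(\kappa)|\lesssim|\kappa|^{p-1}$ gives
$$\eta+c\nu^d\le\operatorname{Re}\Omega(x+\iota\nu)-\operatorname{Re}\Omega(\iota\nu)\lesssim x|\kappa|^{p-1}.$$
Together with $x^d\le x|\kappa|^{p-1}$, this proves (3).

For part 4, write $\Omega=A\kappa^p+\cdots$. Since $d>p$, we have $\operatorname{Re}(A\iota^p)=0$. If $p=1$, then $A>0$, because $x>0$ for $s>0$. If $p=2$, then $A$ is imaginary. Conjugating $z_0$ conjugates $A$, so we may assume $\operatorname{Im}A<0$. In either case,
$$\operatorname{Re}\Omega'\asymp|\Omega'|\asymp\theta^{p-1}\qquad(0\le x\le\theta,\ \ \theta\le\nu\le2\theta).$$
Since $-\operatorname{Re}\Omega(\iota\nu)\asymp\theta^d$ and $d>p$, for each such $\nu$ the equation $\operatorname{Re}\Omega=\theta^d$ has a unique solution $x$ in this range, and $x\asymp\theta^{d-p+1}$. Along the resulting curve, $\iota\,\mathrm d\omega=\Omega'\mathrm d\kappa$. Hence $\mathrm d\nu/\mathrm d\omega=\operatorname{Re}(1/\Omega')\asymp\theta^{1-p}$. The image of the curve under $z_0e^{\Omega}$ is $I_\theta$. $\square$

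### B. Proof of Lemma 2

We use Theorem 1.1 of [12]: for every $L\ge2$, there is a polynomial $P$ of degree $L$ with coefficients $\pm1$ such that $|P|\asymp\sqrt L$ on the whole unit circle, with absolute constants.

Let $\eta=1/\tau$, and let $\omega_*$ and $|I|$ be the angular midpoint and length of $I$. Put $h=\lceil1/|I|\rceil$. Since $I$ lies within $O(\theta^p)$ of $z_0$, we have $\theta^{-p}\lesssim h\lesssim\tau$. With $L=\lceil\tau/h\rceil+1$, $\rho=e^{-1/h}$ and $z_*=e^{\iota\omega_*}$, define
$$U(z)=c_0\,P\big((e^\eta z_*/z)^h\big)\cdot\frac1{1-\rho z_*/z}\cdot\Big(\frac{1-\rho}{1-\rho z_*/z}\Big)^2 .$$
The polynomial factor is a train of impulses spaced $h$ apart, of size at most $e^{\eta hL}\lesssim1$. The next factor multiplies this bound by at most $1/(1-e^{-1})$. The last factor has an impulse response of $\ell^1$ norm one. Hence $|u|\le1$ for a small constant $c_0$.

Let $W=1+h|\omega-\omega_*|$, with distance taken modulo $2\pi$. Compare the points $z=e^{\eta+\iota\omega}$ and $z'=e^{\eta/2+\iota\omega}$. Flatness and the bound $|P(t)|\lesssim|t|^L\sqrt L$ for $|t|\ge1$ give
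$$|U(z')|^2\lesssim|U(z)|^2\asymp\tau hW^{-6}. \tag{16}$$

As a function of $\log z$, each $1-w^{2j}$ maps the right half-plane into itself. By the Schwarz–Pick lemma, its moduli at $z$ and $z'$ differ by a factor of at most two. Writing $D=G_m-G_n$, we obtain from (2)
$$|D(z')|\le16\,|1-w(z)^2|\,|\Lambda(z)|.$$
If $|w(z)|^{2n}\ge1/2$, the right side is at most $32|D(z)|$. Otherwise $|\Lambda(z)|\le4\min(2,\ell|1-w(z)^2|)$. Moreover, $|1-w(z)^2|\lesssim|z-z_0|^{1/p}\lesssim\theta W$ on the whole circle. In both cases, therefore,
$$|D(z')|\lesssim|D(z)|+\theta\min(1,\ell\theta)W^2. \tag{17}$$

Put $E(t)=\sum_ke^{-2tk}|(Du)(k)|^2$. Parseval's identity, (16), (17) and $\int hW^{-2}\mathrm d\omega\lesssim1$ yield
$$E(\eta)\gtrsim\tau\theta^2\langle|w|^{4n}|\Lambda|^2\rangle_I,\qquad E(\eta/2)\lesssim E(\eta)+\tau\theta^2\min(1,\ell\theta)^2 .$$
The terms of $E(\eta)$ with $k\ge T$ sum to at most $e^{-\eta T}E(\eta/2)$. Thus $S_T\ge E(\eta)-e^{-\eta T}E(\eta/2)$, which gives (8) for $T\ge C\tau$. $\square$

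### C. Proof of Theorem 3

*1)* Here $a-\lambda b=z^2-(1+\lambda)z+\lambda+\delta(1-\lambda)$. This polynomial is Schur exactly when
$$\delta(1-\lambda)>0,\qquad2(1+\lambda)+\delta(1-\lambda)>0,\qquad\lambda+\delta(1-\lambda)<1 .$$
For each $\lambda\in(-1,1)$, these conditions reduce to $0<\delta<1$.

The equation $\phi_1=-1$ reads $z^2=1-2\delta$ and has no solution on the circle. Furthermore,
$$\phi_1-1=\frac{(z-1)^2}{z-1+\delta},\qquad\operatorname{Im}\phi_1=\frac{(1-\delta)|z-1|^2\sin\omega}{|z-1+\delta|^2}\quad(|z|=1).$$
So the only marginal point is $1$, and its type is $(1,2)$.

*2)* Apply (5) with $\eta=1/T$, without truncating $u$. The part of the circle away from $1$ contributes $O(Te^{-cn})$.

Near $1$, the function $U$ is bounded. If $(n+1)|\nu|\le1$, the equality in (6) gives $|D_n|\lesssim n^{-2}$. Otherwise $n|\kappa|\gtrsim1$, and (6) gives $|D_n|\lesssim(n|\kappa|)^{-2}$. In both cases $|D_n|\lesssim\min(1,(n\omega)^{-2})$. Hence $S_T\lesssim Te^{-cn}+1/n$, and (4) gives the claim.

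*3)* On the unit circle,
$$|z^2-z+\delta|^2=\delta^2+(1-\delta-2\delta\cos\omega)|z-1|^2 .$$
The squared moduli of the denominators of $\phi_1$ and $\phi_2$ are $\delta^2+(1-\delta)|z-1|^2$ and $\delta^2+(1+\delta)|z-1|^2$. Therefore
$$|\phi_1|^2\ge\frac{1-3\delta}{1-\delta},\qquad|\phi_2|^2\ge\frac{1-3\delta}{1+\delta}.$$
Under the assumption on $\delta$, the relevant bound is at least $1-\mu_{n+1}/2=\cos^2\beta$, where $0<\beta\le\pi/(\sqrt2(n+1))$. The numerators are Schur, so the maximum principle for $1/\phi$ extends $|\phi|\ge\cos\beta$ to $|z|\ge1$.

Let $\mathcal U_j$ be the Chebyshev polynomials of the second kind. Solving (1) gives $G_n=\mathcal U_{n-2}(\phi)/\mathcal U_{n-1}(\phi)$, and hence $D_n=1/(\mathcal U_{n-1}(\phi)\,\mathcal U_n(\phi))$. For $j\le n$, the roots of $\mathcal U_j$ are symmetric about zero and smaller than $\cos\beta$ in modulus. Pairing opposite roots gives
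$$|\mathcal U_j(\phi)|\ge\mathcal U_j(\cos\beta)=\frac{\sin((j+1)\beta)}{\sin\beta}\gtrsim j+1 ,$$
with an absolute constant. Thus $|D_n|\lesssim n^{-2}$ on $|z|\ge1$. Neither (4) nor (5) requires scalability, and with $\eta=1/T$ they give $T\gtrsim n^4$. $\square$
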